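\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\eps}{\bm{\varepsilon}}

\begin{document}
\title{The Multi-Source Preemptive $M/PH/1/1$ Queue with Packet Errors:
A Short Derivation of the Age and Peak Age Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information (AoI) and Peak AoI (PAoI) measure how fresh a monitor's knowledge of a remote source is. Do\u{g}an and Akar expressed their steady-state distributions through the solution of a Markov fluid queue, for a bufferless server with Poisson sources, phase-type service times, probabilistic preemption and packet errors. We give a short, elementary proof of their theorem under its original hypotheses. The proof inspects the server at a fixed time. At most one packet generated before that time can still be delivered, and the resulting two cases give one matrix formula. Summing it over the packet index yields the AoI distribution, and integrating it over the inspection time yields the PAoI distribution. We use no fluid queue theory, and we also avoid the conditioning on success and the Palm inversion of the later absorbing Markov chain method. If a delivery from the tagged source can be reached from every server state, as the original hypotheses imply, the same argument proves convergence from any initial condition.
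\end{abstract}

\section{Introduction}
A monitor that tracks a remote process acts on the last sample it has received. The age of that sample is the Age of Information (AoI) \cite{KYG}, and the value of the AoI just before the next sample is received is the Peak AoI (PAoI) \cite{CCE}. Guarantees on freshness concern the tails of these quantities, and so require their full distributions.

We study the multi-source preemptive $M/PH/1/1$ queue with packet errors, introduced by Do\u{g}an and Akar \cite{DA}. In this system, $N$ sources share one server without a waiting room. All the random choices below are independent.
\begin{itemize}
\item Source $n$ generates packets as a Poisson process of rate $\lambda_n$. Its transmission times have a phase-type (PH) distribution that may depend on $n$.
\item A packet that finds the server idle enters service. A source-$m$ packet that finds a source-$n$ packet in service replaces it with probability $P_{n,m}$, and is lost otherwise.
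\item A completed source-$n$ transmission succeeds with probability $q_n=1-e_n$. After a failure, the packet is sent again, with a new transmission time, with probability $r_n$. Otherwise it is dropped.
\end{itemize}

We tag source 1 and use the word \emph{reception} only for a successful delivery from this source. Let $\delta_k$, $k\ge1$, be the time of the $k$th reception after time $0$, and let $t_k$ be the generation time of the packet then received. The initial server state and the initial age $\Delta(0)\geq 0$ are arbitrary. With $\delta_0=0$ and $t_0=-\Delta(0)$, the AoI and PAoI processes are
\begin{equation}\label{def}
\Delta(t)=t-t_k \quad (\delta_k<t\le\delta_{k+1}), \qquad \Phi_{k+1}=\delta_{k+1}-t_k, \qquad k\ge0 .
\end{equation}
Their steady-state versions $\Delta$ and $\Phi$, with densities $f_\Delta$ and $f_\Phi$, are defined by
\begin{equation}\label{limits}
\Pr\{\Delta>x\}=\lim_{t\to\infty}\Pr\{\Delta(t)>x\},\qquad
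\Pr\{\Phi>x\}=\lim_{j\to\infty}\Pr\{\Phi_j>x\}.
\end{equation}
Theorem~1 of \cite{DA} gives both densities and all their moments in terms of the steady-state solution of a Markov Fluid Queue (MFQ). It is obtained there by matching the cycles of $\Delta(t)$ with parts of the cycles of the fluid level.

Our contributions are these.
\begin{itemize}
\item We prove that theorem, in its full generality, from textbook facts about finite Markov chains. We fix a time $s$ and ask whether the $k$th successful packet was generated before $s$. If so, it has either been received already or is the packet in service. A sum over $k$ then gives the AoI, and an integral over $s$ gives the PAoI.
\item We do not assume that the limits \eqref{limits} exist. When a reception can be reached from every server state, their existence and the normalizing constants come out of the same computation.
\end{itemize}

Section~2 reviews earlier methods and says what we take from them. Section~3 collects notation and standard facts. Section~4 contains the theorem and its proof. Section~5 checks the formulas against known values, and Section~6 concludes.

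\section{Related Work}
\subsection{Single-source Queueing Models}
Costa et al.\ \cite{CCE} analyze the AoI and PAoI of exponential servers with small buffers. Inoue et al.\ \cite{IMTT} express the stationary AoI distribution through the distributions of the delay and the PAoI. Palm inversion is applied to bufferless systems in \cite{KKZ} and, together with time reversal, to systems with overtaking in \cite{RL}. The MFQ approach originates in \cite{ADA}.

We start from a known observation: the AoI exceeds $x$ exactly when no packet generated in the last $x$ time units has been received. It is used, for instance, by Champati et al.\ \cite[Lemma~2]{CAG} for queues with periodic arrivals.

\subsection{Multi-source Queueing Models}
For exponential servers, stochastic hybrid systems give the mean AoI under global preemption \cite{YK} and under self preemption with errors \cite{FKB}. For general service times and particular preemption rules, \cite{NT} and \cite{MSRCY} work with the transforms of the system time and the interdeparture time. Arbitrary preemption matrices with heterogeneous PH service times are treated in \cite{DA}.

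The closest work is the Absorbing Markov Chain (AMC) method of Akar and Gamgam \cite{AG}, who showed that distributions of this kind can be obtained without a fluid queue. Akar and Ulukus \cite[Lemma~1, Theorems~2 and~3]{AU} give a self-contained account. These papers treat other servers, but the method carries over to the present one, and it is the simplest earlier route to the theorem that we know. It follows a tagged packet from its admission by a chain with two absorbing states, and conditions this chain on success. It then identifies the conditioned run with a typical cycle of the stationary AoI process, and passes from that cycle to a typical time by Palm inversion. This describes the stationary regime. Convergence to it, as in \eqref{limits}, needs a separate argument such as the key renewal theorem.

Our matrix $\bm W$ below is a block of the generator in \cite{DA}, and it is also the transient matrix that the AMC method would use. The difference is that we start it at a deterministic time, from the distribution of the server state. This removes the conditioning, the typical cycle and the inversion formula. The only limit theorem we need is the convergence of a finite Markov chain.

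\section{Preliminaries}
Bold letters denote matrices and vectors, $\bm I$ is an identity matrix, and $\one$ is a column of ones. We write $[\bm a,\bm b]$ for two row vectors placed side by side. A matrix $\bm T$ is \emph{stable} if its eigenvalues have negative real parts, in which case
\begin{equation}\label{integral}
\int_0^\infty x^i e^{\bm Tx}\,dx=(-1)^{i+1}\,i!\,\bm T^{-(i+1)},\qquad i=0,1,\ldots
\end{equation}
We also use the variation of constants formula
\begin{equation}\label{block}
\exp\left(\begin{bmatrix}\bm L&\bm B\\ \zero&\bm M\end{bmatrix}x\right)
=\begin{bmatrix}e^{\bm Lx}&\int_0^x e^{\bm Lz}\bm B e^{\bm M(x-z)}dz\\ \zero&e^{\bm Mx}\end{bmatrix}.
\end{equation}

\subsection{Phase-type Distributions}
The following facts are standard \cite{Neuts,Norris}. Suppose a finite Markov chain starts from a distribution $\bm p$ and moves according to a sub-generator $\bm T$ until it exits. The exit time has distribution $PH(\bm p,\bm T)$, with tail $\bm pe^{\bm Tx}\one$. An exit of a particular kind, whose rates form the column $\bm v$, has the possibly defective density $\bm pe^{\bm Tx}\bm v$. The matrix $\bm T$ is stable if and only if an exit can be reached from every state. In that case, $-\bm p\bm T^{-1}$ lists the mean times spent in the states before the exit.

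If a finite continuous-time chain has a state that can be reached from all states, then its distribution converges to its unique stationary distribution.

\subsection{Markov Fluid Queues}
We need MFQs only to state the theorem. The MFQ of \cite{DA} has a generator $\bm Q$ of size $b+1$ and drift matrix $\bm R=\operatorname{diag}\{\bm I_b,-1\}$. Let $\tilde{\bm Q}^{*}$ be the last row of its generator at level zero. In \cite[Eqs.~(9)--(11)]{DA}, its steady-state density for $x>0$ is given as $\bm ge^{\bm Ax}\bm H$, with the triple $(\bm g,\bm A,\bm H)$ defined as follows. An orthogonal matrix $\bm U$ satisfies
\begin{equation}\label{schur}
\bm U^T\bm Q\bm R^{-1}\bm U=\begin{bmatrix}0&*\\ \zero&\bm A\end{bmatrix},\qquad \bm A \text{ stable of size } b .
\end{equation}
The matrix $\bm H$ consists of the last $b$ rows of $\bm U^T$. The row vector $\bm g$ and a scalar $c$ solve
\begin{equation}\label{boundary}
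\bm g\bm H\bm R=c\,\tilde{\bm Q}^{*},\qquad -\bm g\bm A^{-1}\bm H\one+c=1 .
\end{equation}

\section{Analysis of the Multi-source Preemptive $M/PH/1/1$ Queue}
Let source-$n$ transmission times be $PH(\bm\sigma^{(n)},\bm S^{(n)})$ of order $\ell_n$, with $\bm\sigma^{(n)}\one=1$, $\bm S^{(n)}$ stable, and $\bm\nu^{(n)}=-\bm S^{(n)}\one$. As long as one source-$n$ packet stays in service, retransmissions included, its phase moves according to
\[
\bm L_n=\bm S^{(n)}+e_nr_n\,\bm\nu^{(n)}\bm\sigma^{(n)}-\Big(\sum_{m}\lambda_mP_{n,m}\Big)\bm I .
\]
The server state $Z(t)$ is $0$ when the server is idle, and $(n,j)$ when a source-$n$ packet is in phase $j$. Given $Z(t)$, all later phase changes, preemptions and receptions are independent of the past. Between receptions, $Z(t)$ moves according to the sub-generator $\bm M$ with blocks
\begin{align*}
\bm M_{00}&=-\sum_m\lambda_m, &
\bm M_{0m}&=\lambda_m\bm\sigma^{(m)},\\
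\bm M_{n0}&=\begin{cases}e_1(1-r_1)\bm\nu^{(1)},&n=1,\\ (1-e_nr_n)\bm\nu^{(n)},&n>1,\end{cases} &
\bm M_{nm}&=\lambda_mP_{n,m}\one\bm\sigma^{(m)}+\begin{cases}\bm L_n,&m=n,\\ \zero,&m\ne n,\end{cases}
\end{align*}
for $1\le n,m\le N$. Let $\eps$ be the unit row vector of the idle state, and let $\bm J$ consist of the columns of the identity matrix indexed by the states $(1,j)$. The reception rates form the column
\[
\bm\eta=-\bm M\one=q_1\bm J\bm\nu^{(1)} .
\]
A reception leaves the server idle, so $Z(t)$ has generator $\bm M+\bm\eta\eps$. We define
\begin{equation}\label{W}
\bm W=\begin{bmatrix}\bm L_1&q_1\bm\nu^{(1)}\eps\\ \zero&\bm M\end{bmatrix},\quad
\bm\alpha=[\bm\sigma^{(1)},\zero],\quad
\bm v_A=\begin{bmatrix}\zero\\ \one\end{bmatrix},\quad
\bm v_P=\begin{bmatrix}\zero\\ \bm\eta\end{bmatrix},
\end{equation}
all partitioned in the same way and of size $b=\ell_1+1+\sum_n\ell_n$. In this notation, the data of \cite[Eqs.~(12)--(16)]{DA} are
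\begin{equation}\label{data}
\bm Q=\begin{bmatrix}\bm W&-\bm W\one\\ \zero&0\end{bmatrix},\quad
\tilde{\bm Q}^{*}=[\bm\alpha,-1],\quad
\bm h_A=\bm H\begin{bmatrix}\bm v_A\\0\end{bmatrix},\quad
\bm h_P=\bm H\begin{bmatrix}\bm v_P\\0\end{bmatrix}.
\end{equation}

We now inspect the server at a fixed time $s>0$. For $k\ge0$, let $\bm p_k(s)$ be the row vector with entries $\Pr\{\delta_k\le s<\delta_{k+1},\,Z(s)=i\}$. Put $\bm p_{-1}(s)=\zero$ and $\bm\beta_k(s)=[\bm p_{k-1}(s)\bm J,\ \bm p_k(s)]$. An arrival or a reception at a given positive time has probability zero, and we ignore such events.

\begin{lemma}\label{window}
For $s>0$, $x\ge0$ and $k\ge0$,
\begin{align}
\Pr\{t_k<s,\ \delta_k\le s+x<\delta_{k+1}\}&=\bm\beta_k(s)\,e^{\bm Wx}\bm v_A,\label{winA}\\
\Pr\{t_k<s<\delta_{k+1}\le s+x\}&=\int_0^x\bm\beta_k(s)\,e^{\bm Wz}\bm v_P\,dz.\label{winP}
\end{align}
\end{lemma}

\begin{proof}
Both events are contained in $\{t_k<s<\delta_{k+1}\}$. Since there is no waiting room, this event splits into two cases.
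\begin{itemize}
\item[(a)] Exactly $k$ receptions have occurred by time $s$. The server then moves according to $\bm M$, from $\bm p_k(s)$, until time $\delta_{k+1}$.
\item[(b)] Exactly $k-1$ receptions have occurred by time $s$, and a source-1 packet that will be received is in service. On this event, $\delta_k-s$ has the defective density $\bm p_{k-1}(s)\bm Je^{\bm L_1z}q_1\bm\nu^{(1)}$. After time $\delta_k$, the server moves according to $\bm M$, from $\eps$, until time $\delta_{k+1}$.
\end{itemize}
Adding the two cases gives the row vector
\[
\bm p_k(s)e^{\bm Mx}+\int_0^x\bm p_{k-1}(s)\bm Je^{\bm L_1z}q_1\bm\nu^{(1)}\eps\,e^{\bm M(x-z)}dz .
\]
Its product with $\one$ is the probability in \eqref{winA}. Its product with $\bm\eta$ is the density at $x$ of $\delta_{k+1}-s$ on the event $\{t_k<s<\delta_{k+1}\}$. By \eqref{block}, this vector is the second block of $\bm\beta_k(s)e^{\bm Wx}$.
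\end{proof}

Call the system \emph{nondegenerate} if a reception can be reached from every server state, that is, if $\bm M$ is stable. This holds, for example, when $\lambda_1q_1>0$ and $e_nr_n<1$ for all $n$. In a nondegenerate system $q_1>0$, so $\bm L_1$ and $\bm W$ are stable as well. For such a system, put
\[
\bm y=-\eps\bm M^{-1},\qquad \bm\beta=[\bm y\bm J,\ \bm y].
\]
Thus $\bm y$ lists the mean times spent in the server states between two consecutive receptions, and
\begin{equation}\label{y}
\bm y\bm M=-\eps,\qquad \bm y\bm\eta=\eps\one=1 .
\end{equation}
Let $\bm\kappa$ be the column of rates at which new source-1 packets enter service: $\kappa_0=\lambda_1$ and $\kappa_{(n,j)}=\lambda_1P_{n,1}$. The source-1 columns of $\bm M$ read $\bm M\bm J=\bm J\bm L_1+\bm\kappa\bm\sigma^{(1)}$. Multiplying by $\bm y$ and using $\eps\bm J=\zero$ gives $\bm y\bm J\bm L_1=-a\bm\sigma^{(1)}$, where $a=\bm y\bm\kappa$. With \eqref{y}, this yields the balance equation
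\begin{equation}\label{balance}
\bm\beta\bm W=[\bm y\bm J\bm L_1,\ (\bm y\bm\eta)\eps+\bm y\bm M]=-a\,\bm\alpha .
\end{equation}

Part (ii) of the following theorem is Theorem~1 of \cite{DA}.\footnote{In \cite{DA}, the numerators of $\bm g_A$ and $\bm g_P$ are printed as $1$. They must be $\bm g$ for the densities to be scalars.}

\begin{theorem}\label{main}
\emph{(i)} If the system is nondegenerate, then the limits \eqref{limits} exist for every initial condition, and for $x\ge0$,
\begin{equation}\label{dens}
f_\Delta(x)=\frac{a}{\bm y\one}\,\bm\alpha e^{\bm Wx}\bm v_A,\qquad
f_\Phi(x)=a\,\bm\alpha e^{\bm Wx}\bm v_P .
\end{equation}
\emph{(ii)} Let $(\bm g,\bm A,\bm H)$ be a steady-state solution \eqref{schur}--\eqref{boundary} of the MFQ with data \eqref{data}. Then the system is nondegenerate. With $\bm g_A=\bm g/(-\bm g\bm A^{-1}\bm h_A)$ and $\bm g_P=\bm g/(-\bm g\bm A^{-1}\bm h_P)$, we have for $x\ge0$ and $i=1,2,\ldots$
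\begin{align}
f_\Delta(x)&=\bm g_Ae^{\bm Ax}\bm h_A, & E[\Delta^i]&=(-1)^{i+1}\,i!\,\bm g_A\bm A^{-(i+1)}\bm h_A,\label{resA}\\
f_\Phi(x)&=\bm g_Pe^{\bm Ax}\bm h_P, & E[\Phi^i]&=(-1)^{i+1}\,i!\,\bm g_P\bm A^{-(i+1)}\bm h_P.\label{resP}
\end{align}
\end{theorem}

\begin{proof}
\emph{The AoI: sum over $k$.} By \eqref{def}, the events in \eqref{winA}, for $k\ge0$, partition $\{\Delta(s+x)>x\}$. Hence
\begin{equation}\label{transient}
\Pr\{\Delta(s+x)>x\}=[\bm p(s)\bm J,\ \bm p(s)]\,e^{\bm Wx}\bm v_A,
\end{equation}
where $\bm p(s)=\sum_k\bm p_k(s)$ is the distribution of $Z(s)$. The idle state can be reached from every state, and $\bm y(\bm M+\bm\eta\eps)=\zero$ by \eqref{y}. Therefore $\bm p(s)\to\bm y/(\bm y\one)$ as $s\to\infty$, and
\begin{equation}\label{tailA}
\Pr\{\Delta>x\}=\bm\beta e^{\bm Wx}\bm v_A/(\bm y\one).
\end{equation}

\emph{The PAoI: integrate over $s$.} Let $k\ge2$, so that $t_k>0$. The times $s$ with $t_k<s<\delta_{k+1}\le s+x$ form an interval of length $\min(\Phi_{k+1},x)$. By the meaning of $\bm y$, both $\bm p_{k-1}(s)$ and $\bm p_k(s)$ integrate to $\bm y$ over $s>0$, so $\bm\beta_k(s)$ integrates to $\bm\beta$. Integrating \eqref{winP} thus gives
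\[
\int_0^x\Pr\{\Phi_{k+1}>z\}\,dz=E[\min(\Phi_{k+1},x)]=\int_0^x\bm\beta e^{\bm Wz}\bm v_P\,dz .
\]
Taking right derivatives, we obtain
\begin{equation}\label{tailP}
\Pr\{\Phi_{j}>x\}=\bm\beta e^{\bm Wx}\bm v_P\qquad\text{for all } j\ge3 .
\end{equation}
The tails \eqref{tailA} and \eqref{tailP} equal $1$ at $x=0$ and vanish as $x\to\infty$. Differentiating them and using \eqref{balance} proves (i).

\emph{Change of coordinates.} The matrix $\bm Q\bm R^{-1}$ is block triangular with diagonal blocks $\bm W$ and $0$. By \eqref{schur}, $\bm W$ and $\bm A$ therefore have the same characteristic polynomial. So $\bm W$, and with it $\bm M$, is stable, and (i) applies.

The last $b$ rows of \eqref{schur} say that $\bm H\bm Q\bm R^{-1}=\bm A\bm H$. Let $\bm H_+$ consist of the first $b$ columns of $\bm H$. The first $b$ columns of this equation and of $\bm g\bm H\bm R=c\,[\bm\alpha,-1]$ are $\bm H_+\bm W=\bm A\bm H_+$ and $\bm g\bm H_+=c\,\bm\alpha$. Hence
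\begin{equation}\label{same}
\bm ge^{\bm Ax}\bm H_+=\bm g\bm H_+e^{\bm Wx}=c\,\bm\alpha e^{\bm Wx}.
\end{equation}
Here $c\neq0$. Otherwise $\bm g\bm H=\zero$, so $\bm g=\bm g\bm H\bm H^T=\zero$, contradicting the second equation of \eqref{boundary}.

Since $\bm h_A=\bm H_+\bm v_A$ and $\bm h_P=\bm H_+\bm v_P$, equations \eqref{dens} and \eqref{same} show that $\bm ge^{\bm Ax}\bm h_A$ and $\bm ge^{\bm Ax}\bm h_P$ are nonzero multiples of $f_\Delta$ and $f_\Phi$. Dividing them by their integrals, $-\bm g\bm A^{-1}\bm h_A$ and $-\bm g\bm A^{-1}\bm h_P$, gives the densities in \eqref{resA} and \eqref{resP}. The moments follow from \eqref{integral}.
\end{proof}

\begin{remark}
The proof also describes the system before it reaches steady state. Equation \eqref{transient} gives $\Pr\{\Delta(t)>x\}$ exactly for all $0\le x<t$. By \eqref{tailP}, in a nondegenerate system every peak from the third onward already has the steady-state distribution.
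\end{remark}

\section{Numerical Results}
This section is a check and is not part of the proof. For a nondegenerate system, integrating \eqref{tailA} gives
\begin{equation}\label{mean}
E[\Delta]=q_1\,\bm y\bm J(-\bm L_1)^{-1}\bm\nu^{(1)}+\frac{\bm y(-\bm M)^{-1}\one}{\bm y\one}.
\end{equation}
Take exponential transmissions with a common rate $\mu$, self preemption ($\bm P=\bm I$), a common error probability $e=1-q<1$, and no retransmissions. Write $\lambda=\sum_n\lambda_n$ and $\rho=\lambda/\mu$. Then
\[
\bm L_1=-(\mu+\lambda_1),\qquad
\bm y=\frac1{q\lambda_1}\Big[1,\frac{\lambda_1}{\mu},\ldots,\frac{\lambda_N}{\mu}\Big],\qquad
\tau:=\bm y\one=\frac{1+\rho}{q\lambda_1}.
\]
The entries of $(-\bm M)^{-1}\one$ are the mean times to the next reception. They are $\tau$ from the idle state, $1/\mu+e\tau$ when source 1 is in service, and $1/\mu+\tau$ otherwise. Thus \eqref{mean} becomes
\begin{equation}\label{closed}
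E[\Delta]=\frac{1+\rho}{q\lambda_1}+\frac1{\mu+\lambda_1}-\frac1{\mu+\lambda}.
\end{equation}
This is the system of \cite{FKB}. Table~\ref{tab} compares \eqref{closed} with values computed by the MFQ method in \cite[Table~2]{DA}. The value $1.36875$ is exact. The one disagreement with \cite{FKB} reported in that table, $1.3687$ against $1.3688$, is therefore a rounding tie.

\begin{table}[ht]
\centering
\caption{Mean AoI under self preemption, with each source tagged in turn.}\label{tab}
\medskip
\begin{tabular}{ccc|cc|cc|cc}
\hline
&&&\multicolumn{2}{c|}{Source 1}&\multicolumn{2}{c|}{Source 2}&\multicolumn{2}{c}{Source 3}\\
$(\lambda_1,\lambda_2,\lambda_3)$&$\rho$&$e$&\cite{DA}&\eqref{closed}&\cite{DA}&\eqref{closed}&\cite{DA}&\eqref{closed}\\
\hline
$(1,2,3)$&0.5&0.04&1.5839&1.58387&0.7971&0.79712&0.5319&0.53194\\
$(1,2,3)$&1.5&0.04&2.7042&2.70417&1.3687&1.36875&0.9109&0.91091\\
$(1,4,16)$&1.0&0.25&2.6883&2.68831&0.6829&0.68286&0.1699&0.16988\\
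\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have proved the theorem of Do\u{g}an and Akar by inspecting the server at a fixed time. One two-case decomposition gives the tails of both the AoI and the PAoI. The balance equation \eqref{balance} turns these tails into densities, and a change of coordinates puts the densities in their MFQ form. The argument uses two features of the bufferless server: it holds at most one packet at the inspection time, and every reception leaves it idle.

\end{document}
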